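# Generic Identifiability from Traffic Statistics in Stochastic Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the transmission times of a stochastic event trigger reveal about a linear Gaussian plant when the packets cannot be read. With a steady-state Kalman filter at the sensor, the law of these times depends on the system matrix $A$, the covariance $\Pi$ of the filter corrections, the trigger weight $\Lambda$, and the time-out $T$. We show that, for $T\ge 3^n-1$, this law determines a generic triple $(A,\Pi,\Lambda)$ of order $n$ among all triples of order at most $n$. The only ambiguities are the coordinates, the sign of $A$, and the duality $(A,\Pi,\Lambda)\mapsto(A^\top,\Lambda,\Pi)$. When $n$ and the ranks $p,q$ of $\Pi,\Lambda$ are known, the time-out has the sharp threshold $N=n(p+q)-\binom p2-\binom q2$. A generic triple is determined up to finitely many equivalence classes if $T\ge N$, whereas not even $|\det A|$ is determined if $T<N$. A time-out of at least $N\log_2(8nN)$ leaves a single class. We also characterize the laws that the isotropic trigger can produce when the order is unrestricted.

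## I. Introduction

Event-triggered control saves communication by letting the behavior of the plant decide when data are sent [1]. The pattern of transmissions therefore depends on the plant, and this pattern remains visible when the packets are encrypted.

The dependence is explicit for the stochastic trigger of Han et al. [2], under which the sensor stays silent with a probability that is a Gaussian function of the error. Demirel, Leong, Gupta and Quevedo [3] combined such a trigger with a time-out in an optimal output-feedback loop. They showed that the time since the last transmission is a finite Markov chain, and they expressed its transition probabilities through determinants built from the plant matrices. We study the inverse problem. Which Markov chains occur, and which plants share the same chain?

Most work on event-triggered traffic goes from the model to the inter-event times; see, e.g., [4], [5]. Timing has also been studied as a carrier of information about the state of a known plant [6], and as a side channel for operating modes [7]. The closest work in control is that of Solowjow and Trimpe [8], who detect model errors under a threshold trigger by comparing observed and predicted distributions of inter-communication times. Their guarantees bound the probability of false alarms. We are not aware of an earlier result showing that such a distribution determines a multivariable model.

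The closest mathematical result is due to Beinert and Hasannasab [9], who use Prony's method to recover the spectrum of $A$ from the phaseless samples $|\langle x,A^k\phi\rangle|$. When $\Pi$ and $\Lambda$ have rank one, such samples are the first-order term of our data as $\Lambda\to0$. We also use Prony's method, but we treat the exact determinants, allow arbitrary ranks, and recover the whole triple. Recovery of a matrix from small minors, up to scaling and transposition, is familiar from the principal minor problem [10]. Closed forms for Riccati iterates and for the associated determinants are classical [11], [12], as is the shift structure behind the Chandrasekhar recursions [13]. General bounds on the number of experiments needed for identification [14] assume generically chosen experiments. They do not apply here, because the time-out dictates which numbers are observed.

*Contributions.* The main contributions are as follows.

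1. We characterize the transition probabilities that the isotropic trigger of [3] can produce with models of unrestricted order.
2. For a generic model, a bound on the order, and a sufficiently long time-out, we find all models with the same traffic. The genericity conditions are explicit and the proof is constructive.
3. For known order and ranks, we find the exact time-out at which a generic model becomes identifiable up to finitely many classes. We locate the time-out needed for uniqueness within a logarithmic factor.
4. In the setting of [3], for almost every plant with fewer outputs than states and a sufficiently long time-out, the traffic at one operating point determines the whole trade-off between communication rate and mean-square comparison error. With as many outputs as states, a twin model remains, and its error can differ.

*Outline.* Section II formulates the problem and Section III states the results. Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

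## II. Problem Formulation

*Control architecture.* Following [3], consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
where $x_k\in\mathbb R^n$, and $w_k,v_k$ are independent Gaussian white noises with covariances $W,V$. The sensor runs a Kalman filter and sends its estimate when $\sigma_k=1$. When $\sigma_k=0$, the controller propagates its previous estimate through the model.

**Assumption 1.** The sensor and the controller use the exact model and know the applied inputs. The Kalman filter is in steady state, with prediction error covariance $P^s$.

The comparison error $e_k$ is the sensor's estimate minus the controller's prediction. As shown in [3],
$$e_{k+1}=(1-\sigma_k)Ae_k+\eta_k, \tag{2}$$
where the $\eta_k$ are independent $\mathcal N(0,\Pi)$ vectors and $\Pi=P^sC^\top(CP^sC^\top+V)^{-1}CP^s$.

*Scheduler.* Let $\tau_k$ be the time since the last transmission. If $\tau_{k-1}=T$, a transmission is forced at time $k$. Otherwise the sensor stays silent with probability
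$$\exp\big(-\tfrac12e_k^\top\Lambda e_k\big),\qquad\Lambda\succeq0. \tag{3}$$
The trigger of [3] is the *isotropic* case $\Lambda=2\lambda I$ with $\lambda>0$. Matrix weights appear in [2].

We call $\theta=(A,\Pi,\Lambda)$, with $\Pi,\Lambda\succeq0$, a *loop* of order $n$. It is *minimal* if $(A,\Pi)$ is controllable and $(A,\Lambda)$ is observable.

*Observed data.* An observer sees only $\{\sigma_k\}$, starting from a transmission. The gaps between transmissions are independent and identically distributed. Their law is equivalent to the transition probabilities
$$h_i=\mathbf P(\tau_{k+1}=0\mid\tau_k=i),\qquad i=0,\dots,T-1.$$
We call $(h_0,\dots,h_{T-1})$ the *traffic* of the loop. It is exactly the information in an infinitely long record. It does not depend on $B$ or on the control law.

**Definition 2 (Equivalence).** Two loops are *equivalent* if they are related by a composition of the following operations:

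- similarity: $\theta\mapsto(SAS^{-1},S\Pi S^\top,S^{-\top}\Lambda S^{-1})$, with $S$ real and invertible;
- sign change: $\theta\mapsto(-A,\Pi,\Lambda)$;
- duality: $\theta\mapsto(A^\top,\Lambda,\Pi)$.

An equivalence class is a union of at most four similarity orbits.

*Model classes.* For $1\le p,q\le n$, let $\mathcal L(n,p,q)$ be the set of loops of order $n$ with $\operatorname{rank}\Pi=p$ and $\operatorname{rank}\Lambda=q$. It is a manifold of dimension $n^2+N$, where
$$N=n(p+q)-\binom p2-\binom q2. \tag{4}$$
A property holds for *generic* $\theta$ if it holds outside a semialgebraic subset of smaller dimension. Such a subset has measure zero.

## III. Main Results

We first describe the attainable traffic. We then write the traffic as a sum of exponentials, reconstruct the loop from this sum, and study the role of the time-out.

Define
$$\mathcal R(P)=AP(I+\Lambda P)^{-1}A^\top+\Pi,\qquad P_{-1}=0,\qquad P_{i+1}=\mathcal R(P_i). \tag{5}$$
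Put $d_i=\det(I+\Lambda P_i)$ and $D_k=d_0\cdots d_{k-1}$, with $D_{-1}=D_0=1$. The first sentence of the next lemma restates the formulas of [3] for a matrix weight.

**Lemma 3 (Traffic formula).** *We have $1-h_i=d_i^{-1/2}$, and a gap exceeds $k\le T$ with probability $D_k^{-1/2}$. Let $Z_k$ be the $k\times k$ lower shift matrix and $\mathcal A_k=I-Z_k\otimes A$. Then*
$$D_k=\det\begin{bmatrix}\mathcal A_k&-I_k\otimes\Pi\\ I_k\otimes\Lambda&\mathcal A_k^\top\end{bmatrix}. \tag{6}$$
*Equivalent loops have the same traffic for every $T$.*

Knowing the traffic is thus the same as knowing $D_1,\dots,D_T$.

**Theorem 4 (Attainable traffic).** *Fix $\lambda>0$ and $T\ge1$. A vector $(h_0,\dots,h_{T-1})$ is the traffic of a loop $(A,\Pi,2\lambda I)$ with $\Pi\ne0$ if and only if, for some $m\in\{1,\dots,T\}$,*
$$0<h_0<\dots<h_{m-1}=h_m=\dots=h_{T-1}<1.$$
*The loop can be chosen of order $m$, with $A$ nilpotent and $\Pi$ of rank one.*

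Without a bound on the order, the observer therefore cannot even establish that the plant is unstable. To see what a bound on the order changes, we pass to new parameters.

For a minimal loop, $P=\mathcal R(P)$ has a unique positive semidefinite solution. This solution is positive definite, and $A(I+P\Lambda)^{-1}$ has spectral radius less than one [15]. Set
$$F=A(I+P\Lambda)^{-1},\quad \Omega=(I+\Lambda P)^{-1}\Lambda,\quad \gamma=\det(I+\Lambda P),\quad Y=\sum_{j\ge0}(F^j)^\top\Omega F^j. \tag{7}$$

**Lemma 5 (Normal form).** *Let $\theta$ be minimal.*

*(a) The matrices $Y$ and $P^{-1}-Y$ are positive definite. With $X=(P^{-1}-Y)^{-1}$, the matrix $\Gamma=X-FXF^\top$ is positive semidefinite and has the rank of $\Pi$.*

*(b) The triple $(F,X,Y)$ determines $\theta$. Namely, $P=(X^{-1}+Y)^{-1}$ and, with $Q=(X^{-1}+F^\top YF)^{-1}$,*
$$A=FQP^{-1},\qquad\Pi=P-FQF^\top,\qquad\Lambda=P^{-1}(Q-P)P^{-1}. \tag{8}$$

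*(c) For all $k\ge0$,*
$$D_{k-1}=\gamma^k\,\frac{\det\big(I+(F^k)^\top YF^kX\big)}{\det(I+YX)}. \tag{9}$$

Suppose that $F=M\operatorname{diag}(\mu_1,\dots,\mu_n)M^{-1}$ over $\mathbb C$. Put $\hat X=M^{-1}XM^{-\top}$ and $\hat Y=M^\top YM$, where transposes are taken without conjugation. Let $\mathcal I$ be the set of $\alpha\in\{0,1,2\}^n$ whose sum $|\alpha|$ is even. It has $\nu=(3^n+1)/2$ elements. Expanding (9) in principal minors and using the Cauchy–Binet formula gives
$$D_{k-1}=\frac{\sum_{\alpha\in\mathcal I}c_\alpha(\gamma\mu^\alpha)^k}{\det(I+YX)},\qquad c_\alpha=\sum_{\substack{|J|=|L|\\ \mathbf 1_J+\mathbf 1_L=\alpha}}\det\hat X_{JL}\,\det\hat Y_{JL}. \tag{10}$$
Here $\mu^\alpha=\prod_i\mu_i^{\alpha_i}$, the vector $\mathbf 1_J$ is the indicator of $J\subseteq\{1,\dots,n\}$, and $c_0=1$.

If all $c_\alpha$ with $|\alpha|=2$ are nonzero, then so are all entries of $\hat X$ and $\hat Y$. For $i\notin\{j,l\}$, with $j=l$ allowed, we can then define
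$$\xi_{i|jl}=\frac{\hat X_{ij}\hat X_{il}}{\hat X_{ii}\hat X_{jl}},\qquad \zeta_{i|jl}=\frac{\hat Y_{ij}\hat Y_{il}}{\hat Y_{ii}\hat Y_{jl}},\qquad r_{ij}=r_{ji}=\frac{\xi_{i|jj}}{\zeta_{i|jj}}. \tag{11}$$
These ratios and the $c_\alpha$ do not depend on the scaling of the eigenvectors.

**Definition 6 (Regular loop).** A minimal loop in $\mathcal L(n,p,q)$ is *regular* if the following hold.

- **(R1)** The eigenvalues $\mu_i$ of $F$ are nonzero, and $\mu^\beta\ne1$ for every nonzero $\beta\in\{-4,\dots,4\}^n$. In particular, they are distinct.
- **(R2)** $c_\alpha\neq0$ for every $\alpha\in\mathcal I$.
- **(R3)** Either $p=q=1$, or $r_{ij}^ar_{il}^br_{jl}^c\ne1$ for all distinct $i,j,l$ and all nonzero $(a,b,c)\in\{-1,0,1\}^3$.

**Lemma 7 (Genericity).** *A generic loop in $\mathcal L(n,p,q)$ is regular.*

The next theorem shows that, for a regular loop, Definition 2 lists all the ambiguities. The competing loop need not be regular or minimal, and its ranks are arbitrary.

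**Theorem 8 (Rigidity).** *Let $\theta$ be a regular loop of order $n$, and let $T\ge3^n-1$. Every loop of order at most $n$ with the same traffic is equivalent to $\theta$.*

The sum (10) has exponentially many terms. When the order and the ranks are known, a time-out of polynomial size is nevertheless enough. Define
$$T^*=\min\big\{3^n-1,\ \lfloor N\log_2(8nN)\rfloor\big\}. \tag{12}$$

**Theorem 9 (Time-out threshold).** *For generic $\theta\in\mathcal L=\mathcal L(n,p,q)$, the following hold.*

*(a) If $T<N$, there is a smooth curve in $\mathcal L$ through $\theta$ along which the traffic is constant and $|\det A|$ is strictly monotone.*

*(b) If $T\ge N$, the loops in $\mathcal L$ with the traffic of $\theta$ lie in finitely many equivalence classes.*

*(c) If $T\ge T^*$, they are all equivalent to $\theta$.*

Counting parameters shows only that something is lost when $T<N$. Part (a) shows that the loss involves the poles, and part (b) shows that none of the first $N$ transition probabilities is redundant.

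We now return to the setting of [3]. By a *plant* we mean $(A,C,W,V)$ with $(A,C)$ observable, $C\in\mathbb R^{p\times n}$ of rank $p$, and $W,V\succ0$.

**Corollary 10 (Isotropic trigger).** *Fix $\lambda>0$ and $p\le n$. Let $\Lambda=2\lambda I$, and take $q=n$ in (4) and (12). For almost every plant, the following hold.*

*(a) If $T<N$, it lies on a curve of plants with the same traffic and pairwise different values of $|\det A|$.*

*(b) If $T\geq T^*$ and $p<n$, every plant of the same dimensions with the same traffic satisfies $(A',\Pi')=(\pm OAO^\top,O\Pi O^\top)$ for an orthogonal matrix $O$. Hence the traffic determines the communication rate and the mean-square comparison error for every other choice of $\lambda$ and $T$.*

*(c) If $T\ge T^*$ and $p=n$, the only further possibility is the same relation with $A$ replaced by*
$$A^\sharp=\Pi^{1/2}A^\top\Pi^{-1/2}.$$
*The pairs $(A,\Pi)$ and $(A^\sharp,\Pi)$ have the same traffic for all $\lambda$ and $T$.*

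**Remark 11.** Genericity cannot be dropped. If $\Pi=\Lambda=I$ and $A$ is orthogonal, every $P_i$ is a multiple of $I$ that does not depend on $A$. All these loops have the same traffic.

## IV. Numerical Example

*A scalar loop.* For $n=1$ we have $N=T^*=2$, and (5) gives
$$\Lambda\Pi=d_0-1,\qquad A^2=\frac{d_0(d_1-d_0)}{d_0-1}.$$
A time-out of one reveals nothing about the pole, while a time-out of two reveals its modulus.

For $(A,\Pi,\Lambda)=(1,\tfrac12,1)$, the normal form is $(F,X,Y)=(\tfrac12,3,\tfrac23)$, with $\gamma=2$. Formula (9) reads $D_{k-1}=(2^k+2^{1-k})/3$. It gives $D_1=3/2$ and $D_2=11/4$, in agreement with (5).

*Twin loops.* Take $\Lambda=I$, $\Pi=\operatorname{diag}(1,4)$, and
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad A^\sharp=\begin{bmatrix}1&0\\2&1\end{bmatrix}.$$
The recursion (5) yields, respectively,
$$P_1=\begin{bmatrix}2.3&0.8\\0.8&4.8\end{bmatrix},\qquad P_1^\sharp=\begin{bmatrix}1.5&1\\1&6.8\end{bmatrix}.$$
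Both loops have $(D_1,D_2,D_3)=(10,185,3733)$. After two silent steps, the mean-square comparison error is $\operatorname{Tr}\big(P_1(I+P_1)^{-1}\big)$. This equals $279/185$ for the first loop and $267/185$ for the second. The two loops have identical traffic at every operating point, but different performance.

*Size of the thresholds.* For a single-output plant under the isotropic trigger, $N=n(n+3)/2$.

| $n$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $N$ | 2 | 5 | 9 | 20 | 65 |
| $T^*$ | 2 | 8 | 26 | 192 | 802 |

For comparison, the second-order single-output example in [3] uses $T=50$.

## V. Conclusions and Discussions

Given a bound on the order and a long enough time-out, the law of the transmission times determines a generic loop up to coordinates, sign and duality. For known order and ranks, generic identifiability up to finitely many classes begins exactly at $T=N$. We have not determined the exact time-out for uniqueness. It lies between $N$ and $T^*$, and we do not know whether $N+1$ always suffices.

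These results concern the exact law, and estimating it may require long records. Consider the curve of Theorem 9(a) for $T=N-1$. Under any longer time-out, its loops differ only in the distribution of gaps of length at least $N$. Since the $h_i$ are nondecreasing, such gaps have probability at most $(1-h_0)^{N-1}$. The sample complexity of approximate recovery remains open.

## VI. Appendix: Proofs

We use the following standard Riccati identity. Let $P_*\succeq0$ and $P_*+\Delta\succeq0$, and put $A_*=A(I+P_*\Lambda)^{-1}$ and $\Lambda_*=(I+\Lambda P_*)^{-1}\Lambda\succeq0$. Then
$$\begin{aligned}I+\Lambda(P_*+\Delta)&=(I+\Lambda P_*)(I+\Lambda_*\Delta),\\ \mathcal R(P_*+\Delta)-\mathcal R(P_*)&=A_*\Delta(I+\Lambda_*\Delta)^{-1}A_*^\top.\end{aligned} \tag{13}$$
The first line is immediate. The second follows from it because, with $\bar P=P_*+\Delta$,
$$\bar P(I+\Lambda\bar P)^{-1}-(I+P_*\Lambda)^{-1}P_*=(I+P_*\Lambda)^{-1}\Delta(I+\Lambda\bar P)^{-1}.$$

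We also use these standard facts.

- **(F1)** [16] Injective semialgebraic maps preserve dimension. Semialgebraic sets have finitely many connected components. A semialgebraic subset of $\mathbb R^N$ with empty interior has dimension less than $N$ and lies in the zero set of a nonzero polynomial.
- **(F2)** [16] The critical values of a smooth semialgebraic map into $\mathbb R^N$ form a set of dimension less than $N$. For a continuous semialgebraic map $\mathcal Z\to\mathbb R^N$, the fibers have dimension at most $\dim\mathcal Z-N$, except over a set of dimension less than $N$.
- **(F3)** Real rational functions are algebraically independent if and only if their differentials are independent at a generic point. If $f_1,\dots,f_s\in\mathbb R[z_1,\dots,z_s]$ are algebraically independent, then $[\mathbb R(z):\mathbb R(f)]\le\prod_i\deg f_i$. These are the Jacobian criterion and Bézout's inequality; see [17] for the latter.

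***Proof of Lemma 3:*** If $e\sim\mathcal N(0,\Sigma)$, the weight (3) has mean $\det(I+\Lambda\Sigma)^{-1/2}$. The law of $e$ reweighted by (3) is $\mathcal N(0,\Sigma(I+\Lambda\Sigma)^{-1})$. By (2) and induction, the error presented to the scheduler after $i$ silent steps has conditional law $\mathcal N(0,P_i)$. This proves the first sentence.

Without resets, the first $k$ errors after a transmission are obtained by applying $\mathcal A_k^{-1}$ to the stacked noises. The same Gaussian integral in dimension $nk$ gives
$$D_k=\det\big(I+(I_k\otimes\Lambda)\mathcal A_k^{-1}(I_k\otimes\Pi)\mathcal A_k^{-\top}\big). \tag{14}$$
Since $\det\mathcal A_k=1$, this equals (6) by a Schur complement.

Invariance under similarity and sign change is clear from (5). For duality, the identity $\det(I+UU')=\det(I+U'U)$ turns (14) into
$$\det\big(I+(I_k\otimes\Pi)\mathcal A_k^{-\top}(I_k\otimes\Lambda)\mathcal A_k^{-1}\big).$$
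Reversing the order of the $k$ blocks changes $\mathcal A_k^\top$ into $I-Z_k\otimes A^\top$. The result is (14) for the dual loop. ∎

***Proof of Theorem 4:*** We have $P_0-P_{-1}=\Pi\succeq0$. By (13) and induction, $P_{i+1}\succeq P_i$ for all $i$, whatever the weight $\Lambda$. Hence $d_{i+1}\ge d_i$. For $\Lambda=2\lambda I$, equality forces $P_{i+1}=P_i$, after which (5) is constant. Also $d_0>1$, since $\Pi\neq0$. This proves necessity.

For sufficiency, a scalar similarity lets us take $\Lambda=I$. Put $d_i=(1-h_i)^{-2}$ and $d_{-1}=1$. For $0\le j<m$, let $z_j=d_j/d_{j-1}-1>0$. In $\mathbb R^m$, with unit vectors $\delta_1,\dots,\delta_m$, set
$$\Pi=z_0\delta_1\delta_1^\top,\qquad A\delta_j=a_j\delta_{j+1}\ \ (j<m),\qquad A\delta_m=0,$$
where $a_j^2=z_j(1+z_{j-1})/z_{j-1}$. By induction, $P_i=\operatorname{diag}(z_0,\dots,z_i,0,\dots,0)$ for $i<m$, and $P_i=P_{m-1}$ thereafter. Thus $\det(I+P_i)=d_i$ for all $i<T$. ∎

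***Proof of Lemma 5:*** For now, define $Q=P+P\Lambda P$. The Riccati equation and (7) give the three formulas in (8), and also $Q^{-1}=P^{-1}-\Omega$.

(a) Suppose that $Fv=\mu v$ and $\Omega v=0$. Then $\Lambda v=0$, so $Av=Fv=\mu v$, and observability gives $v=0$. Hence $(F,\Omega)$ is observable and $Y\succ0$.

For $U,U'\succ0$, the matrices $U-FU'F^\top$ and $U'^{-1}-F^\top U^{-1}F$ have the same inertia, since they are the two Schur complements in
$$\begin{bmatrix}U&F\\F^\top&U'^{-1}\end{bmatrix}.$$
With $(U,U')=(P,Q)$, it follows that $\Xi=Q^{-1}-F^\top P^{-1}F$ is positive semidefinite and has the rank of $\Pi$. Since $Y-F^\top YF=\Omega$,
$$(P^{-1}-Y)-F^\top(P^{-1}-Y)F=\Xi.$$
As $F$ is stable, $P^{-1}-Y\succ0$ will follow once $(F,\Xi)$ is observable.

Suppose that $Fv=\mu v$ and $\Xi v=0$ with $v\ne0$. Put $w=P^{-1}Fv=\mu P^{-1}v$. Then $F^\top w=Q^{-1}v$, so (8) gives $\Pi w=0$ and $A^\top w=P^{-1}v\neq0$. Consequently $w\ne0$, $\mu\ne0$, and $A^\top w=w/\mu$. This contradicts controllability.

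Thus $X\succ0$ and $X^{-1}-F^\top X^{-1}F=\Xi$. The inertia statement with $U=U'=X$ proves the claim about $\Gamma$.

(b) By definition, $P^{-1}=X^{-1}+Y$. Hence $Q^{-1}=P^{-1}-\Omega=X^{-1}+F^\top YF$, so the two definitions of $Q$ agree.

(c) Let $U_k=X^{-1}+(F^k)^\top YF^k\succ0$. Then $U_0=P^{-1}$ and $U_{k+1}=U_k-(F^k)^\top\Omega F^k$. For $\Delta_k=-F^kU_k^{-1}(F^k)^\top$, this gives
$$\det(I+\Omega\Delta_k)=\frac{\det U_{k+1}}{\det U_k},\qquad \Delta_k(I+\Omega\Delta_k)^{-1}=-F^kU_{k+1}^{-1}(F^k)^\top.$$
We have $P_{-1}=P+\Delta_0$. Applying (13) with $P_*=P$, we obtain by induction $P_{k-1}=P+\Delta_k$ and $d_{k-1}=\gamma\det U_{k+1}/\det U_k$. Since $d_{-1}=1$, the product telescopes to $D_{k-1}=\gamma^k\det U_k/\det U_0$, which is (9). ∎

***Proof of Lemma 7:*** Minimality is generic. By Lemma 5, the map $\theta\mapsto(F,\Gamma,\Omega)$ sends the minimal loops of $\mathcal L(n,p,q)$ into $\mathcal L(n,p,q)$. It is semialgebraic. It is also injective, because $(F,\Gamma,\Omega)$ determines $X$ and $Y$. By (F1), it suffices to show that the triples $(F,\Gamma,\Omega)$ with stable $F$ that violate (R1)–(R3) form a set with empty interior.

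Write $\Gamma=GG^\top$ and $\Omega=H^\top H$, with $G$ of size $n\times p$ and $H$ of size $q\times n$. We may discard the matrices $F$ with a repeated eigenvalue. Let $g_i^\top$ be the rows of $M^{-1}G$, and let $f_i$ be the columns of $HM$. Then
$$\hat X_{ij}=\frac{g_i^\top g_j}{1-\mu_i\mu_j},\qquad\hat Y_{ij}=\frac{f_i^\top f_j}{1-\mu_i\mu_j}. \tag{15}$$
Each of the finitely many conditions requires a rational function of $(\mu,g,f)\in\mathbb C^{n+np+nq}$ to be nonzero. We check that none of these functions vanishes identically. This is clear for (R1).

For (R2), take distinct $\mu_i\in(0,1)$, and let every $g_i$ and $f_i$ be the first unit vector. Then $\hat X=\hat Y$ is a real Cauchy matrix up to row scaling, so all its minors are nonzero. Each $c_\alpha$ is a nonempty sum of their squares.

For (R3), assume $q\ge2$; the case $p\ge2$ is symmetric. Keep the $g_i$, and take $f_i=(\cos\omega_i,\sin\omega_i,0,\dots,0)^\top$. Then $r_{ij}=\cos^{-2}(\omega_i-\omega_j)$. If, say, $a\ne0$, let $\omega_i-\omega_j\to\pi/2$ with $\omega_l$ midway between them. The product $r_{ij}^ar_{il}^br_{jl}^c$ tends to $0$ or $\infty$, so it is not identically one.

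After clearing denominators, the exceptional parameters therefore lie in a complex hypersurface $\mathcal H$. It can be taken invariant under the rescalings $(g_i,f_i)\mapsto(g_i/t_i,t_if_i)$, since the polynomials involved are homogeneous in each $g_i$ and each $f_i$. The map
$$GL_n(\mathbb C)\times\mathcal H\ni(M,\mu,g,f)\mapsto(F,G,H)$$
then has fibers of dimension at least $n$ at every point. Its image has dimension at most $n^2+np+nq-1$, and so lies in the zero set of a nonzero polynomial. The exceptional real triples $(F,G,H)$ thus have empty interior. The same holds for $(F,\Gamma,\Omega)$, because the parametrization is continuous and onto. ∎

***Proof of Theorem 8:*** Let $\theta'$ be a competing loop, and mark its quantities by primes.

*Step 1: The two exponential sums agree.* Factor $\Pi'=GG^\top$ and $\Lambda'=H^\top H$. By (14), the $D_k'$ depend only on the Markov parameters $HA'^jG$. We may therefore compute them from a minimal realization, of order $n'\le n$. The case $n'=0$ is excluded, because it gives $D_k'\equiv1$ and the argument below then applies with $\chi'(z)=z-1$, whereas $\nu\geq2$.

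The sequence $(D'_{k-1})_{k\ge0}$ satisfies the linear recurrence with characteristic polynomial
$$\chi'(z)=\prod_{\alpha\in\mathcal I'}(z-\gamma'\mu'^\alpha),\qquad\deg\chi'=(3^{n'}+1)/2\le\nu.$$
For diagonalizable $F'$, this follows from (10). For general $F'$, it follows by continuity of the right side of (9) in $F'$.

The difference $D_{k-1}-D'_{k-1}$ thus satisfies a monic recurrence of order at most $2\nu$. It vanishes for $k=0,\dots,T+1$, and $T+2\ge2\nu$. Hence it vanishes identically.

By (R1) and (R2), the sum (10) for $\theta$ has $\nu$ distinct bases with nonzero coefficients. All of them must be roots of $\chi'$. It follows that $n'=n$, so $\theta'$ was already minimal. It also follows that the $\nu$ numbers $\gamma'\mu'^\alpha$ are distinct and form the same set as the $\gamma\mu^\alpha$. In particular, $F'$ has distinct eigenvalues. Comparing the elements of largest modulus gives $\gamma'=\gamma$.

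*Step 2: The eigenvalues agree up to sign.* Let
$$\mathcal S=\{\mu^\alpha:\alpha\in\mathcal I,\ \alpha\ne0\}=\{\mu'^\alpha:\alpha\in\mathcal I,\ \alpha\ne0\}.$$
Call an element *composite* if it is a product of two elements of $\mathcal S$. In either description, all elements with $|\alpha|\ge4$ are composite. By (R1), no $\mu_i\mu_j$ is composite. Counting gives
$$\mathcal S_2:=\{\mu_i\mu_j:i\le j\}=\{\mu_i'\mu_j':i\le j\}.$$

Call $z\in\mathcal S_2$ *mixed* if $z^2$ is a product of two distinct elements of $\mathcal S_2$. By (R1), the mixed elements are exactly the $\mu_i\mu_j$ with $i<j$. The $\mu_i'\mu_j'$ with $i<j$ are also mixed and are equally numerous. The remaining elements are the squares, so after relabeling $\mu_i'=s_i\mu_i$ with $s_i=\pm1$.

For $i\ne j$, we have $s_is_j\mu_i\mu_j=\mu_l\mu_m$ for some $l,m$. Squaring and using (R1) gives $\{l,m\}=\{i,j\}$, so $s_i=s_j$. Changing the sign of $A'$ changes the sign of $F'$ and preserves $X'$ and $Y'$. We may therefore assume $\mu'=\mu$. Since $c_0=c_0'=1$, comparison of coefficients in (10) gives $c_\alpha'=c_\alpha$ for all $\alpha$.

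*Step 3: The ratios agree up to one exchange.* Let $\delta_i$ denote the unit vectors. For $i\notin\{j,l\}$, formula (10) gives
$$\begin{gathered}c_{2\delta_i}=\hat X_{ii}\hat Y_{ii},\qquad c_{\delta_i+\delta_j}=2\hat X_{ij}\hat Y_{ij},\\ c_{2\delta_i+\delta_j+\delta_l}=c_{2\delta_i}\,c_{\delta_j+\delta_l}\,(1-\xi_{i|jl})(1-\zeta_{i|jl}).\end{gathered} \tag{16}$$
The first line shows that $\hat X'_{ij}\hat Y'_{ij}=\hat X_{ij}\hat Y_{ij}\ne0$ for all $i,j$. It therefore determines the product $\xi_{i|jl}\zeta_{i|jl}$, and the second line then determines the sum. Hence each pair $(\xi'_{i|jl},\zeta'_{i|jl})$ is either $(\xi_{i|jl},\zeta_{i|jl})$ or the exchanged pair.

We claim that the same alternative can be chosen for all indices. For $n\le2$ there is at most one pair, since $\xi_{1|22}=\xi_{2|11}$ and likewise for $\zeta$. For $p=q=1$, formula (15) gives $\xi=\zeta$, so the alternatives coincide.

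In the remaining cases, let $\epsilon_{ij}=\epsilon_{ji}\in\{0,1\}$ record whether the pair indexed by $i|jj$ is exchanged. For distinct $i,j,l$, let $\epsilon$ record the same for $i|jl$. The identity
$$\xi_{i|jl}^2=\xi_{i|jj}\,\xi_{i|ll}/\xi_{j|ll}$$
holds also for $\zeta$ and for $\xi'$. Substitution gives
$$r_{ij}^{\,\epsilon-\epsilon_{ij}}\;r_{il}^{\,\epsilon-\epsilon_{il}}\;r_{jl}^{\,\epsilon_{jl}-\epsilon}=1.$$
By (R3), $\epsilon=\epsilon_{ij}=\epsilon_{il}=\epsilon_{jl}$. Any two edges of a complete graph are linked by a chain of triangles, so the claim follows.

*Step 4: No exchange gives a similarity.* Suppose that $\xi'=\xi$. Choose $\kappa_1$ with $\kappa_1^2=\hat X'_{11}/\hat X_{11}$, and put $\kappa_j=\hat X_{1j}'/(\kappa_1\hat X_{1j})$ for $j\ge2$. With $K=\operatorname{diag}(\kappa_j)$, the equalities $\xi'_{1|jl}=\xi_{1|jl}$ give $\hat X'=K\hat XK$. The entrywise products then give $\hat Y'=K^{-1}\hat YK^{-1}$. Thus $S=M'KM^{-1}$ satisfies
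$$(F',X',Y')=(SFS^{-1},SXS^\top,S^{-\top}YS^{-1}). \tag{17}$$

We check that $S$ is real. Any complex matrix $U$ that commutes with $F$ is diagonal in the eigenbasis. If also $UXU^\top=X$, its diagonal entries satisfy $u_iu_j=1$ for all $i,j$, because $\hat X_{ij}\ne0$. Therefore
$$UF=FU,\quad UXU^\top=X\quad\Longrightarrow\quad U=\pm I. \tag{18}$$
Applying this to $U=S^{-1}\bar S$ shows that $S$ is real or purely imaginary. The latter would make $X'$ negative definite. Hence $S$ is real, and by (8) it is a similarity from $\theta$ to $\theta'$.

*Step 5: An exchange gives the dual.* Suppose that $\xi'=\zeta$. The triple $(F^\top,Y,X)$ has eigenvector matrix $M^{-\top}$ and transformed pair $(\hat Y,\hat X)$. By Step 4, $\theta'$ is similar to the triple $(A^\circ,\Pi^\circ,\Lambda^\circ)$ obtained by applying (8) to $(F^\top,Y,X)$.

Here $P^\circ=(Y^{-1}+X)^{-1}$ and $Q^\circ=(Y^{-1}+FXF^\top)^{-1}$. The matrix inversion lemma gives
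$$P=X-XP^\circ X,\qquad Q=X-XF^\top Q^\circ FX.$$
Hence $Q-P=X\Pi^\circ X$. With $S_0=P^{-1}X=I+YX$, we obtain $\Lambda=S_0\Pi^\circ S_0^\top$. Exchanging the roles of the two triples gives $\Lambda^\circ=S_0^\top\Pi S_0$. Finally,
$$A^\top=S_0F^\top(I+YFXF^\top)^{-1},\qquad A^\circ=F^\top(I+YFXF^\top)^{-1}S_0.$$
Thus $S_0$ is a similarity from $(A^\circ,\Pi^\circ,\Lambda^\circ)$ to $(A^\top,\Lambda,\Pi)$. ∎

***Proof of Theorem 9:*** Let $\mathbb K$ be the field of rational functions on $\mathcal L$. Substituting $\Pi=GG^\top$ and $\Lambda=H^\top H$, with $G$ of size $n\times p$ and $H$ of size $q\times n$, embeds it in $\mathbb R(A,G,H)$. On matrices $G,H$ of full rank this substitution is a surjective submersion, so the Jacobian criterion applies on $\mathcal L$. Put
$$\rho_i=d_i/d_{i-1},\qquad\mathbb K_m=\mathbb R(\rho_0,\dots,\rho_{m-1})=\mathbb R(D_1,\dots,D_m).$$
We study this tower of fields through a shift, as is customary in difference algebra [18].

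*Step 1: A shift on loops.* On the loops with invertible $A$, define $\Phi(\theta)=(\tilde A,\tilde\Pi,\tilde\Lambda)\in\mathcal L$ by
$$\tilde A=A(I+\Pi\Lambda)^{-1},\qquad\tilde\Pi=A\Pi(I+\Lambda\Pi)^{-1}A^\top,\qquad\tilde\Lambda=(I+\Lambda\Pi)^{-1}\Lambda.$$
This map is injective. Indeed, $E=\tilde A^{-1}\tilde\Pi\tilde A^{-\top}$ equals $\Pi(I+\Lambda\Pi)$, so $J=I+E\tilde\Lambda$ equals $I+\Pi\Lambda$. Then $A=\tilde AJ$, $\Pi=J^{-1}E$, and $\Lambda=J^\top\tilde\Lambda$.

By (F1), the image of $\Phi$ has full dimension. Therefore $\Phi^*f=f\circ\Phi$ defines an embedding of $\mathbb K$ into itself.

By (13) with $P_*=\Pi$, the iterates (5) of $\Phi(\theta)$ are $\tilde P_i=P_{i+1}-\Pi$, and $\tilde d_i=d_{i+1}/d_0$ for $i\ge-1$. Consequently,
$$\Phi^*\rho_i=\rho_{i+1},\qquad\Phi^*\det A=\det A/\rho_0. \tag{19}$$

*Step 2: The first $N$ data are independent.* Let $k\ge3^n-1$, and let $t$ be the transcendence degree of $\mathbb K_k$. Near a generic $\theta$, the level set of $(D_1,\dots,D_k)$ is a manifold of dimension $n^2+N-t$. By Lemmas 3 and 7 and Theorem 8, this level set consists of at most four similarity orbits and contains the orbit of $\theta$.

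A similarity that fixes $\theta$ also fixes $F$ and $X$, so it is $\pm I$ by (18). The orbit of $\theta$ therefore has dimension $n^2$, and no orbit has larger dimension. Hence $t=N$.

Let $m$ be the first index for which $\rho_m$ is algebraic over $\mathbb K_m$. Applying $\Phi^*$ shows that $\rho_{m+1}$ is algebraic over $\mathbb K_{m+1}$. By induction, all $\rho_i$ are algebraic over $\mathbb K_m$. Thus $m=t=N$. In other words, $D_1,\dots,D_N$ are algebraically independent, and every $D_k$ is algebraic over them.

*Step 3: Part (a).* Put $g=\det A$, and suppose that $g$ is algebraic over $\mathbb K_{N-1}$. Let $m$ be the least index for which $g$ is algebraic over $\mathbb K_m$. Since $g$ is not constant, $1\le m\le N-1$.

By the exchange property, $\rho_{m-1}$ is algebraic over $\mathbb K_{m-1}(g)$. By (19), $\rho_m$ is then algebraic over
$$\mathbb R(\rho_1,\dots,\rho_{m-1},g/\rho_0)\subseteq\mathbb K_m(g).$$
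Hence $\rho_m$ is algebraic over $\mathbb K_m$, which contradicts Step 2.

It follows that $D_1,\dots,D_{N-1},\det A$ are algebraically independent. At a generic $\theta$, their differentials are independent and $\det A\ne0$. The implicit function theorem gives the required curve.

*Step 4: Part (b).* Let $\Psi=(D_1,\dots,D_N)$, and let $\mathcal Z$ be the set of loops in $\mathcal L$ that are not regular. By Lemma 7 and (F2), there is a semialgebraic set $\mathcal E\subset\mathbb R^N$ of dimension less than $N$ such that every $y\notin\mathcal E$ is a noncritical value of $\Psi$ and satisfies
$$\dim\big(\mathcal Z\cap\Psi^{-1}(y)\big)<n^2.$$
By (F1) and Step 2, a generic $\theta$ has $\Psi(\theta)\notin\mathcal E$.

The fiber through such a $\theta$ is a manifold of dimension $n^2$. It has finitely many connected components, and each contains a regular loop. By Step 2, the differentials of $D_k,D_1,\dots,D_N$ are linearly dependent everywhere, for every $k$. The last $N$ of them are independent on the fiber, so every $D_k$ is constant on each component. Theorem 8, applied to a regular loop in the component, shows that the component lies in one equivalence class.

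*Step 5: Part (c).* The case $T\ge3^n-1$ follows from Lemma 7 and Theorem 8. For the other bound, note that by (6), $D_k$ is a polynomial of degree at most $4nk$ in $(A,G,H)$.

Complete $D_1,\dots,D_N$ to a transcendence basis of $\mathbb R(A,G,H)$ by a set $z$ of coordinate functions. For $m\ge N$, the extension $\mathbb K_m/\mathbb K_N$ is algebraic, so $z$ remains algebraically independent over $\mathbb K_m$. By (F3),
$$[\mathbb K_m:\mathbb K_N]=[\mathbb K_m(z):\mathbb K_N(z)]\le[\mathbb R(A,G,H):\mathbb K_N(z)]\le(4nN)^N.$$
Each strict inclusion in the tower at least doubles the degree. Hence $\mathbb K_{m+1}=\mathbb K_m$ for some
$$m\le N+N\log_2(4nN)=N\log_2(8nN).$$
Then $\Phi^*\mathbb K_m\subseteq\mathbb K_m$, so every $\rho_i$, and hence every $D_k$, belongs to $\mathbb K_m$.

For each $k\le3^n-1$, we thus have a polynomial identity
$$\mathsf v_k(D_1,\dots,D_m)\,D_k=\mathsf u_k(D_1,\dots,D_m),$$
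valid on all of $\mathcal L$, in which $\mathsf v_k(D_1,\dots,D_m)$ is not identically zero. A generic $\theta$ is regular and makes these finitely many factors nonzero. Any $\theta'\in\mathcal L$ that shares $D_1,\dots,D_m$ with $\theta$ then shares $D_k$ for all $k\le3^n-1$. By Theorem 8, it is equivalent to $\theta$. ∎

***Proof of Corollary 10:*** Let $\mathcal L_\lambda$ be the slice of $\mathcal L(n,p,n)$ on which $\Lambda=2\lambda I$. The similarity $S=(\Lambda/2\lambda)^{1/2}$ identifies $\mathcal L(n,p,n)$ smoothly with $\mathcal L_\lambda\times\{\Lambda\succ0\}$. The conclusions of Theorem 9 are invariant under similarity. By Fubini's theorem, they hold at almost every point of $\mathcal L_\lambda$, and the curve in part (a) can be projected into $\mathcal L_\lambda$.

Next, the smooth map $(A,C,W,V)\mapsto(A,\Pi)$ has a smooth local section through every plant. To construct it, fix the filtered error covariance $\Sigma=P^s-\Pi\succ0$ of that plant. It satisfies $\Sigma^{-1}=(P^s)^{-1}+C^\top V^{-1}C$. For nearby $(A',\Pi')$ with $\Pi'\succeq 0$ of rank $p$, keep $V$ and define $W',C'$ by
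$$W'=\Sigma+\Pi'-A'\Sigma A'^\top,\qquad C'^\top V^{-1}C'=\Sigma^{-1}-(\Sigma+\Pi')^{-1}.$$
The last matrix is positive semidefinite of rank $p$, so $C'$ can be chosen smoothly, with $C'=C$ at the given plant. Observability and $W'\succ0$ persist nearby. The matrix $\Sigma+\Pi'$ solves the new filter Riccati equation, so the new correction covariance is $\Pi'$.

The map is therefore a submersion. Null sets pull back to null sets, and curves lift locally. This proves (a). It also shows that, for almost every plant and $T\ge T^*$, equal traffic implies equivalent loops.

A similarity that preserves $2\lambda I$ is orthogonal. If $p<n$, the dual loop has a singular weight, so it is not similar to any loop in $\mathcal L_\lambda$. An orthogonal similarity or a sign change preserves all $d_i$ and all conditional mean-square errors $\operatorname{Tr}\big(P_i(I+2\lambda P_i)^{-1}\big)$, for every $\lambda$. This proves (b).

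If $p=n$, the similarity $S=(\Pi/2\lambda)^{1/2}$ takes the dual loop $(A^\top,2\lambda I,\Pi)$ to $(A^\sharp,\Pi,2\lambda I)$. Since $A^\sharp$ does not depend on $\lambda$, Lemma 3 completes the proof of (c). ∎
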